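# Locating Many Kinks and Spline Knots at the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spline of degree $p\ge1$ with an unknown number $q$ of knots is observed at $T$ points in Gaussian noise. For kinks ($p=1$), Baranowski, Chen and Fryzlewicz proved that the Narrowest-Over-Threshold method recovers $q$ and locates the kinks at a cube-root rate. Under a weaker, local signal condition, we construct an estimator that recovers $q$ and attains the Cramér–Rao bound at every knot, for every degree. The condition asks that each Cramér–Rao standard error be smaller than the distance to the nearest knot by the square root of a logarithm. No bound is placed on $q$, or on the ratios between spacings or between the sizes of the changes.

We prove matching lower bounds around every such signal. For $q\to\infty$ kinks with spacing $\delta$ and slope changes at least $\Delta$, well above the detection threshold, the minimax error is $\{4+o(1)\}\Delta^{-1}(\log q/\delta)^{1/2}$. From cubic splines onwards, the signal condition can also be polynomially weaker than earlier ones. The estimator takes $O(T+q\log T)$ operations for $p\le2$, and polynomially many for each fixed $p$.

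**Keywords:** change-point detection, efficiency, free-knot splines, minimax constant, segmented regression.

## 1 Introduction

We study observations

$$Y_t=f(t)+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

in which the $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables and $f$ is polynomial between unknown change-points $\tau_1<\dots<\tau_q$. Both $q$ and the $\tau_j$ are to be estimated.

Baranowski, Chen and Fryzlewicz (2019), henceforth BCF, introduced the Narrowest-Over-Threshold (NOT) method and proved its consistency in two scenarios. For piecewise-constant $f$, the optimal rates have since been found (Cho and Kirch, 2022; Verzelen et al., 2023). We take up the other scenario, in which $f$ is continuous and piecewise-linear. Let $\Delta_j$ be the change of slope at $\tau_j$ and $\delta$ the smallest spacing. Theorem 2 of BCF states that if $\delta^{3/2}\min_j|\Delta_j|\ge C\sqrt{\log T}$, then with probability tending to one a suitably tuned NOT gives

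$$\hat q=q,\qquad |\hat\tau_j-\tau_j|\le C'(\log T/\Delta_j^2)^{1/3}\quad\text{for all }j.\tag{1.2}$$

As far as we know, all later guarantees that let $q$ diverge under a comparable condition keep this cube root. Examples are Anastasiou and Fryzlewicz (2022) and Kim, Oh and Cho (2024), the latter without the logarithm for an individual kink. For a spline of degree $p$, the piecewise-polynomial methods of Yu, Chatterjee and Xu (2022) and Gavioli-Akilagun and Fryzlewicz (2023) give errors of order $(\log T/\Delta_j^2)^{1/(2p+1)}$. Such exponents are minimax over larger classes, which allow jumps or nonparametric pieces (Raimondo, 1998; Chen, 2021).

Faster rates are known when $q$ is fixed and all spacings are proportional to $T$. Errors of order $\sqrt T$, with normal limits, are classical in that regime (Hinkley, 1969; Feder, 1975; see also Yang, Zhang and Zhang, 2023). Theorem 4 of BCF and Fryzlewicz (2026) obtain $\sqrt{T\log T}$ there with fast algorithms. Yu et al. (2022, Section 2.4) prove a square-root lower bound for one smooth knot, but do not construct a matching estimator.

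Our aim is to determine the attainable accuracy, including its constant, for arbitrary numbers and configurations of knots. Let $\delta_j$ be the distance from $\tau_j$ to its nearest neighbour, and $s_j$ the Cramér–Rao standard error of $\tau_j$. We prove the following for every degree $p\ge1$.

1. If $\delta_j/s_j$ exceeds a large multiple of $\sqrt{\log(T/\delta_j)}$ for every $j$, then $q$ can be recovered with each $(\hat\tau_j-\tau_j)/s_j$ equal to a standard normal variable plus a small sub-Gaussian remainder (Theorem 1).
2. The resulting simultaneous bound $s_j\sqrt{2\log q}$ cannot be improved by a constant factor near any such signal with many knots. The condition is necessary, signal by signal, up to its logarithm (Theorem 2).
3. For kinks, the error bound in (1.2) is replaced by $\{4+o(1)\}|\Delta_j|^{-1}(\log q/\delta)^{1/2}$, and 4 is the minimax constant (Corollary 1).

As an example, take a zigzag with spacing $\delta=T^{1/2}$ and $|\Delta_j|=1/\delta$. The bound (1.2) is of order $T^{1/3}(\log T)^{1/3}$, whereas ours is $\{1+o(1)\}T^{1/4}(8\log T)^{1/2}$.

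The estimator is built from known devices. Narrowest-first selection is due to BCF, and we use it with the differenced local sums of Gavioli-Akilagun and Fryzlewicz (2023). Minimising the number of features under multiscale constraints follows Davies and Kovac (2001) and Frick, Munk and Sieling (2014), with thresholds in the style of Dümbgen and Spokoiny (2001). The refinement is a Gauss–Newton iteration of the kind used by Jupp (1978) and Muggeo (2003). Our contribution is an analysis that is uniform over all knot configurations, together with the lower bounds. It uses the stability of B-splines (de Boor, 2001) and the decay of inverses of band matrices (Demko, 1977). The way that clustered knots affect $s_j$ has an analogue in Fourier super-resolution (Batenkov, Goldman and Yomdin, 2021).

Section 2 describes the estimator and states the main theorem. Section 3 gives the lower bounds and the consequences for kinks, and Section 4 treats computation. All proofs are in the Appendix.

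## 2 The framework

### 2.1 Setup

Fix $p\ge1$ and put $m=p+1$. Let

$$\psi_x(t)=\frac{(t-x)_+^p}{p!},\qquad \psi'_x(t)=-\frac{(t-x)_+^{p-1}}{(p-1)!},$$

where $(t-x)_+^0=\mathbb 1\{t>x\}$. The signal in (1.1) is

$$f=P+\sum_{j=1}^q\Delta_j\psi_{\tau_j},\qquad 0=\tau_0<\tau_1<\dots<\tau_q<\tau_{q+1}=T.\tag{2.1}$$

Here $P$ is a polynomial, $\Delta_j\neq0$, and the knots are real numbers. Polynomials always have degree at most $p$ unless stated otherwise. The case $p=1$ with integer knots is Scenario (S2) of BCF. Norms and inner products of functions are Euclidean, taken over $t=1,\dots,T$. A *run* is a set of consecutive integers in this range. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

For $\theta=(\theta_1,\dots,\theta_q)$, consider the least squares regression of $Y$ on

$$1,t,\dots,t^p,\qquad \psi_{\theta_k},\ \psi'_{\theta_k}\quad(k=1,\dots,q).\tag{2.2}$$

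Let $\hat J_j(\theta)$ be the fitted coefficient of $\psi'_{\theta_j}$ and $\mathrm{se}_j(\theta)$ its standard deviation. Define

$$s_j=\mathrm{se}_j(\tau)/|\Delta_j|.$$

Since $\partial f/\partial\tau_j=\Delta_j\psi'_{\tau_j}$, this is the Cramér–Rao standard error of $\tau_j$ when $q$ is known and all other parameters are unknown. (For $p=1$ and integer $\tau_j$, the derivative is one-sided.)

The order of $s_j$ can be read off from the knots. List the distances from $\tau_j$ to the other knots, each twice, and to the endpoints $0$ and $T$, each $m$ times. Sort them as $d_{j,1}\le d_{j,2}\le\cdots$, and put

$$\delta_j=d_{j,1},\qquad w_j=d_{j,1}\cdots d_{j,p-1}\,d_{j,p}^{1/2},\qquad E_j=|\Delta_j|\delta_jw_j .$$

**Proposition 1.** *If $\min_k\delta_k\ge C$, then $c\le s_j|\Delta_j|w_j\le C$ for all $j$.*

Thus $E_j$ is of the same order as $\delta_j/s_j$. We always have $w_j\ge\delta_j^{p-1/2}$, with equality for $p\le2$. For a cubic spline, $w_j=\delta_j^2d_{j,3}^{1/2}$, so the second-nearest knot matters too.

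### 2.2 Main idea

The narrowest window on which a knot is visible is well suited to isolating that knot. However, most of the information on its position lies outside that window, because moving a knot alters the adjacent polynomial pieces along their whole length. We therefore use detection only to obtain an interval for each knot and a rough estimate of $\Delta_j$.

We then use all the data. Since $\psi_{\tau_j}\approx\psi_{\theta_j}+(\tau_j-\theta_j)\psi'_{\theta_j}$, the ratio $\hat J_j(\theta)/\Delta_j$ estimates $\tau_j-\theta_j$. The central fact is that the corresponding update contracts the errors, up to noise, when the $j$th error is measured in units of $s_j$. This holds however unequal the spacings and the $\Delta_j$ are.

### 2.3 Initial estimates

Choose $\alpha\in[1/T,1/2]$ and put

$$\lambda(h)=7\{\log(4T/(\alpha h))\}^{1/2},\qquad 0<h\le T.$$

An initialiser returns $\hat q$ and, for each $j\le\hat q$, a closed interval $\hat{\mathcal I}_j$, a point $\theta_j^0\in\hat{\mathcal I}_j$ and a number $\hat\Delta_j$. We give two initialisers.

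**Initialiser I (narrowest windows).** For $h=1,2,4,\dots$ and integers $a\ge0$ with $(a+m+1)h\le T$, assign to the window $[ah,(a+m+1)h]$ the contrast

$$\frac1{2^m\sqrt h}\Big|\sum_{l=0}^m(-1)^l\binom ml\sum_{(a+l)h<t\le(a+l+1)h}Y_t\Big|.$$

Visit the windows in order of increasing $h$, and from left to right for each $h$. Keep a window if its contrast exceeds $\lambda(h)$ and it is disjoint from those already kept. The kept windows, ordered by position, are $\hat{\mathcal I}_1,\dots,\hat{\mathcal I}_{\hat q}$.

Fit polynomials $\hat P_0,\dots,\hat P_{\hat q}$ by least squares on the runs that these windows leave uncovered. The $(p-1)$th derivative of $\hat P_j-\hat P_{j-1}$ is linear. Let $\hat\Delta_j$ be its slope, and $\theta^0_j$ the point of $\hat{\mathcal I}_j$ nearest to its root.

**Initialiser II (fewest knots).** Consider integers $1\le n_1\le\dots\le n_{\bar q}\le T$. For $0\le k\le\bar q$, a *$k$th witness* for this sequence is a spline

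$$\tilde f=\tilde P+\sum_{1\le l\le\bar q,\ |l-k|\le m}\tilde\Delta_l\psi_{\theta_l},$$

with strictly increasing $\theta_l\in(n_l-1,n_l]\cap(0,T)$, such that

$$\Big|\sum_{t\in I}\{Y_t-\tilde f(t)\}\Big|\le\lambda(|I|)\sqrt{|I|}\quad\text{for all runs }I\subset(\theta_{k-m},\theta_{k+m}].\tag{2.3}$$

Here $\theta_l=0$ for $l\le0$ and $\theta_l=T$ for $l>\bar q$. The sequence is *feasible* if it has a witness for every $k$. Different witnesses need not agree, which is what makes the search tractable.

Let $\hat q$ be the smallest length of a feasible sequence. Let $\hat{\mathcal I}_j$ be the smallest interval that contains $[n_j-1,n_j]$ for all feasible sequences of that length. Fix one such sequence, and take $\theta_j^0=\theta_j$ and $\hat\Delta_j=\tilde\Delta_j$ from a $j$th witness for it.

### 2.4 The algorithm

> **Algorithm 1.** *Input:* $Y$, $p$, $\alpha$.
>
> 1. Run an initialiser and set $\theta=\theta^0$. Define $F_j(\theta)=\theta_j+\hat J_j(\theta)/\hat\Delta_j$, using (2.2) with $\hat q$ knots.
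> 2. Repeat $\lceil m\log_2T\rceil$ times: simultaneously for all $j$, replace $\theta_j$ by the point of $\hat{\mathcal I}_j$ nearest to $F_j(\theta)$.
> 3. Return $\hat q$, $\hat\tau_j=F_j(\theta)$ and $\hat s_j=\mathrm{se}_j(\theta)/|\hat\Delta_j|$.

If an operation is undefined, the algorithm stops with arbitrary locations. This does not happen on the event used in the proofs.

### 2.5 Theoretical properties

Our signal condition is

$$\delta_j\ge K\quad\text{and}\quad E_j\ge K\lambda(\delta_j),\qquad j=1,\dots,q.\tag{2.4}$$

For Initialiser I we use

$$\delta_j\ge K\quad\text{and}\quad|\Delta_j|\delta_j^{p+1/2}\ge K\lambda(\delta_j),\qquad j=1,\dots,q.\tag{2.5}$$

Condition (2.5) implies (2.4), and the two coincide for $p\le2$.

**Theorem 1.** *For every $p\ge1$ and $\gamma\in(0,1)$ there is $K=K(p,\gamma)$ with the following property. Let $Y$ follow (1.1) and (2.1). Run Algorithm 1 with Initialiser I under (2.5), or with Initialiser II under (2.4). Then there are standard normal variables $Z_j$, and variables $R_j\ge0$ with $\mathbb P(R_j>x)\le2e^{-x^2}$ for all $x>0$, such that with probability at least $1-\alpha$,*

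$$\hat q=q,\qquad\Big|\frac{\hat\tau_j-\tau_j}{s_j}-Z_j\Big|\le\gamma R_j,\qquad\Big|\frac{\hat s_j}{s_j}-1\Big|\le\gamma\qquad\text{for all }j.\tag{2.6}$$

*In particular, for $q\ge1$ and $\beta\in(0,1)$,*

$$\mathbb P\Big(\hat q=q,\ \max_j\frac{|\hat\tau_j-\tau_j|}{s_j}\le(1+\gamma)\sqrt{2\log(3q/\beta)}\Big)\ge1-\alpha-\beta.\tag{2.7}$$

The algorithm does not depend on $\gamma$. Hence, if $\alpha\to0$ and the condition holds with $K\to\infty$, however slowly, then $(\hat\tau_j-\tau_j)/\hat s_j$ is asymptotically standard normal, uniformly in $j$. Together, (2.6) and (2.7) also give simultaneous confidence intervals. We have not tried to optimise $K$.

To compare with (1.2), take $p=1$ and $\alpha=\beta=1/T$. If $\delta\ge K$, the condition of BCF with a large constant implies (2.5). By Proposition 1, the error in (2.7) is then at most

$$C\Big(\frac{\log T}{\Delta_j^2}\Big)^{1/3}\Big(\frac{\log T}{\Delta_j^2\delta_j^3}\Big)^{1/6}.$$

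The last factor is bounded, and it tends to zero as soon as $\Delta_j^2\delta_j^3/\log T\to\infty$. If $\delta<K$ there is nothing to improve, since with a large constant in its condition (1.2) already recovers integer kinks exactly. Condition (2.5) also pairs each change with its own spacing, and the threshold $\lambda$ involves no unknown feature of $f$.

For $p\ge3$, condition (2.4) reaches signals that (2.5) does not. The conditions of Yu et al. (2022) and Gavioli-Akilagun and Fryzlewicz (2023) are of the latter type. For instance, take a cubic spline with two knots at distance $\delta$ near $T/2$, and $|\Delta_j|\asymp T^{-3}$. Up to logarithms, (2.5) requires $\delta\gg T^{6/7}$, while (2.4) requires only $\delta\gg T^{5/6}$.

## 3 Optimality

### 3.1 Lower bounds around a given signal

Let $\mathcal U_\gamma(f)$ be the set of splines $f^*$ of the form (2.1), with the same $q$, such that

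$$|\tau_k^*-\tau_k|\le\gamma\delta_k\quad\text{and}\quad|\Delta^*_k/\Delta_k-1|\le\gamma\qquad\text{for all }k.$$

Write $\bar\Phi$ for the upper tail of the standard normal distribution. The estimators below may depend on $f$, and hence on $q$.

**Theorem 2.** *For every $p\ge1$ and $\gamma\in(0,1/2)$ there is $K=K(p,\gamma)$ such that the following hold for every estimator $\tilde\tau$.*

*(a) If $\min_k\delta_k\ge K$ and $0<x\le\min_kE_k/K$, then for each $j$,*

$$\sup_{f^*\in\mathcal U_\gamma(f)}\mathbb P_{f^*}\big(|\tilde\tau_j-\tau_j^*|\ge(1-\gamma)xs_j\big)\ge\bar\Phi(x).$$

*(b) If $f$ satisfies (2.4) and $q\ge K$, then*

$$\sup_{f^*\in\mathcal U_\gamma(f)}\mathbb P_{f^*}\Big(\max_{1<j<q}\frac{|\tilde\tau_j-\tau^*_j|}{s_j}\ge(1-\gamma)\sqrt{2\log q}\Big)\ge1-\gamma.$$

For small $\gamma$ and large $K$, condition (2.4) persists on $\mathcal U_\gamma(f)$ with $K/2$ in place of $K$. By Lemma 2 below, the $s_j$ vary there by a factor $1+O(\sqrt\gamma)$. Part (b) therefore matches (2.7), constant included.

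Part (a) shows that (2.4) measures the right quantity. Apply it to the knot with the smallest $E_j$, with $x=E_j/K$. By Proposition 1, an error of at least $c\delta_j/K$ has probability at least $\bar\Phi(E_j/K)$. So, whatever the configuration, locating every knot to within $o(\delta_j)$ requires $\min_jE_j\to\infty$.

The logarithm in (2.4) cannot be dropped in general, by a standard argument (Dümbgen and Spokoiny, 2001). Take $n\asymp T/\delta$ disjoint integer translates of a B-spline with integer knot spacing $\delta$, each scaled to have squared norm $\frac12\log n$. Each has $E_j\ge c\sqrt{\log n}$ at all its knots. The $\chi^2$-divergence of their uniform mixture from pure noise is $(\sqrt n-1)/n$, which tends to zero. Thus $q$ cannot be estimated consistently at that signal strength.

### 3.2 Continuous piecewise-linear signals

Let $\mathcal F(q,\delta,\Delta)$ be the class of signals (2.1) with $p=1$, $\min_j\delta_j\ge\delta$ and $\min_j|\Delta_j|\ge\Delta$. We use Initialiser I.

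**Corollary 1.** *(a) For every $\gamma\in(0,1)$ there is $K$ with the following property. If $\delta\ge K$, $\delta^{3/2}\Delta\ge K\lambda(\delta)$ and $f\in\mathcal F(q,\delta,\Delta)$, then with probability at least $1-\alpha-\beta$,*

$$\hat q=q,\qquad\max_j|\Delta_j|\,|\hat\tau_j-\tau_j|\le(4+\gamma)\sqrt{\log(3q/\beta)/\delta}.$$

*(b) Suppose that $q\to\infty$, $\delta\to\infty$, $\limsup q\delta/T<1$ and $\delta^3\Delta^2/\log(T/\delta)\to\infty$. Put $r_T=\Delta^{-1}\sqrt{\log q/\delta}$. Then, with the supremum taken over all estimators,*

$$\sup_{\tilde q,\tilde\tau}\ \inf_{f\in\mathcal F(q,\delta,\Delta)}\mathbb P_f\Big(\tilde q=q,\ \max_j|\tilde\tau_j-\tau_j|\le\kappa r_T\Big)\longrightarrow\begin{cases}1,&\kappa>4,\\0,&\kappa<4.\end{cases}$$

*Algorithm 1 with $\alpha=\delta/T$ attains the first limit. If $r_T\to\infty$, both limits also hold for the subclass with integer kinks.*

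If $\delta^3\Delta^2/\log T\to\infty$, the universal choice $\alpha=1/T$ attains the first limit as well.

## 4 Computational complexity

We count operations on real numbers. Precompute the cumulative sums of $t^rY_t$ for $r\le p$, and of $t^r$ for $r\le2p$. In a B-spline basis, the regression (2.2) is then a banded system that can be formed and solved in $O(\hat q)$ operations. Initialiser I examines at most $2T$ windows, each at constant cost, and merges two sorted lists at each scale. With this initialiser, Algorithm 1 costs $O(T+\hat q\log T)$.

For Initialiser II, we also count finding the real roots of a polynomial of bounded degree as one operation. Whether a $k$th witness exists depends only on $(n_{k-m},\dots,n_{k+m})$, padded with end markers. This is a question about boundedly many real variables, subject to a Boolean combination of $O(T^2)$ polynomial inequalities of bounded degree. Such a question can be decided, and a solution found, in polynomially many operations (Basu, Pollack and Roy, 2006, Chapter 13).

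Feasible sequences are paths in the graph whose vertices are $2m$-tuples and whose edges are the $(2m+1)$-tuples that have a witness. Breadth-first search from both ends identifies the vertices on shortest paths, and hence the $\hat{\mathcal I}_j$. The total cost is $T^{C}$. The exponent is large, so Initialiser II is of theoretical interest. It is needed only when $p\ge3$ and (2.5) fails.

## Appendix A Proofs

### A.1 Some useful lemmas

Let $q\ge1$ and $0<\eta\le\eta_0$, where $\eta_0$ is small and depends only on $p$. Throughout, we assume that $\min_k\delta_k\ge4/\eta$, and we put

$$\mathcal I_k=[\tau_k-\eta\delta_k,\ \tau_k+\eta\delta_k].$$

The constants $c,C$ do not depend on $\eta$. We write $[x_0,\dots,x_r]\psi$ for the divided difference of $x\mapsto\psi_x(t)$, regarded as a left-continuous function of $t$.

#### A.1.1 B-splines with moving knots

Let $z=(z_i)$ be a non-decreasing sequence that starts with $m$ zeros and ends with $m$ copies of $T$. Suppose that its other entries lie in $(0,T)$ and have multiplicity at most two. Let $\mathcal S_z$ be the space of functions on $(0,T]$ spanned by the polynomials, by $\psi_x$ for the interior entries $x$, and by $\psi_x'$ for the double ones. We use three standard facts; for the first two, see de Boor (2001, Chapters IX–XI).

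* **(F1)** The functions $N_i=(-1)^mp!\,(z_{i+m}-z_i)[z_i,\dots,z_{i+m}]\psi$ form a basis of $\mathcal S_z$. Each takes values in $[0,1]$, vanishes outside $(z_i,z_{i+m}]$ and has integral $(z_{i+m}-z_i)/m$.
* **(F2)** Let $V$ be a longest interval $(z_l,z_{l+1})$ inside $[z_i,z_{i+m}]$. The coefficient of $N_i$ in $\phi\in\mathcal S_z$ is at most $C\sup_V|\phi|$ in modulus. This follows from the de Boor–Fix formula and Markov's inequality for polynomials.
* **(F3)** If $Q$ is a polynomial and $V\subset[0,T]$ is an interval of length $|V|\ge C$, then $V$ contains a run of at least $c|V|$ points on which $Q$ has constant sign and $|Q|\ge\frac12\sup_V|Q|$. This also follows from Markov's inequality.

Suppose that $\ell=z_{i+m}-z_i\ge C$, and let $v$ be the coefficient of $\ell^{1/2}[z_i,\dots,z_{i+m}]\psi$ in $\phi\in\mathcal S_z$. By (F2) and (F3), there is a run $I\subset(z_i,z_{i+m})$ with

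$$|I|\ge c\ell,\qquad|v|\le C|I|^{-1/2}\Big|\sum_{t\in I}\phi(t)\Big|.\tag{A.1}$$

Call $z$ *admissible* if its interior entries consist of a labelled pair $a_k,b_k\in\mathcal I_k$ for each $k$, in either order and possibly equal. The sequence with $a_k=b_k=\theta_k$ is denoted by $\theta$, and $\tau$ is the *reference* sequence. Let $\ell_i$ be the value of $z_{i+m}-z_i$ for the reference sequence, and put

$$B_i^z=\ell_i^{1/2}[z_i,\dots,z_{i+m}]\psi,\qquad i=1,\dots,2q+m.$$

We say that $B_i^z$ *involves* $k$ if one of its $m+1$ knots lies in $\mathcal I_k$. In that case $|i-2k|\le m$ and $\ell_i\ge\delta_k$. Every $B_i^z$ involves some $k$. The distance between two entries that do not form a pair is $1+O(\eta)$ times its reference value.

Each $\phi\in\mathcal S_z$ has a unique expansion

$$\phi=\text{polynomial}+\sum_k\big\{H_k(\phi)\,\psi_{a_k}+J_k(\phi)\,[a_k,b_k]\psi\big\}.\tag{A.2}$$

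Define the matrix $A^z$ by $A^z_{ki}=w_kJ_k(B_i^z)$.

**Lemma 1.** *Let $z$ and $z'$ be admissible.*

*(a) $A^z_{ki}$ and $H_k(B_i^z)$ vanish unless $B^z_i$ involves $k$. The matrix $A^z$ depends continuously on the pairs, and*

$$|A^z_{ki}|\le C,\qquad\max_i|A_{ki}^z|\ge\tfrac12,\qquad|A^z_{ki}-A_{ki}^{z'}|\le C\eta,\qquad|H_k(B_i^z)|\le\frac C{\delta_kw_k}.$$

*(b) $\|B_i^z-B_i^{z'}\|\le C\sqrt\eta$.*

*(c) The Gram matrix $\Gamma_z=(\langle B_i^z,B_l^z\rangle)_{i,l}$ has bandwidth at most $m$, and its eigenvalues lie in $[c,C]$.*

*Proof.* (a) The first claim is clear. Suppose that $B_i^z$ involves $k$, and write $a=a_k$, $b=b_k$. Let $G(x)=\prod_y(x-y)^{-1}$, where $y$ ranges over the knots of $B_i^z$ outside $\mathcal I_k$, with multiplicity. Let $r_1\le\dots\le r_n$ be the reference distances of these knots from $\tau_k$. Then $r_l\ge d_{k,l}$ and $r_n\le\ell_i\le2r_n$. On $\mathcal I_k$, the sign of $G$ does not depend on $z$, and

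$$|G|=\frac{1+O(\eta)}{r_1\cdots r_n},\qquad|G'|\le\frac{C|G|}{\delta_k}.$$

First suppose that both members of the pair are knots of $B_i^z$, so that $n=p$. Their contribution to the divided difference is

$$[a,b](\psi G)=\psi_a\,[a,b]G+G(b)\,[a,b]\psi.$$

Hence $J_k=\ell_i^{1/2}G(b)$ and $H_k=\ell_i^{1/2}[a,b]G$. Since $\ell_i^{1/2}/(r_1\cdots r_p)\le\sqrt2/w_k$, the three upper bounds follow. We can choose $i$ so that the other knots are the $p$ entries nearest to the pair. Then $r_l=d_{k,l}$, which gives $|A^\tau_{ki}|\ge1$ and $|A_{ki}^z|\ge1/2$.

Now suppose that only one member $x$ of the pair is a knot, so that $n=p+1$. Its contribution is $G(x)\psi_x$. Therefore

$$|H_k|=\ell_i^{1/2}|G(x)|\le\frac C{r_1\,(r_2\cdots r_p\,r_{p+1}^{1/2})}\le\frac C{\delta_kw_k}.$$

As $\psi_b=\psi_a+(b-a)[a,b]\psi$, we have $J_k=(x-a)H_k$, and so $|A_{ki}^z|\le C\eta$. Here $x$ is $\min(a,b)$ or $\max(a,b)$, according to $i$. Continuity follows from the formulae in both cases.

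(b) Replace the knots of $B_i^z$ by those of $B_i^{z'}$ one at a time. Suppose that $x\in\mathcal I_k$ is replaced by $x'\ne x$, and let $X$ denote the other $m$ knots. Let $y_0\le\dots\le y_{m+1}$ be $X,x,x'$ in sorted order. Then

$$[X,x]\psi-[X,x']\psi=\frac{x-x'}{y_{m+1}-y_0}\big([y_1,\dots,y_{m+1}]\psi-[y_0,\dots,y_m]\psi\big).$$

The fraction is $O(\eta)$. By (F1), each divided difference on the right has $L^1$ norm $1/m!$. Hence $\phi=B_i^z-B_i^{z'}$ satisfies $\int|\phi|\le C\eta\ell_i^{1/2}$. Also $\sup|\phi|\le C\ell_i^{-1/2}$, so $\int\phi^2\le C\eta$.

The function $\phi^2$ has boundedly many monotone pieces, so its total variation is at most $C/\ell_i\le C\eta$. This bounds the difference between $\|\phi\|^2$ and $\int\phi^2$.

(c) By (F1), $\Gamma_z$ is banded with bounded entries, which gives the upper bound. If $\phi=\sum_iv_iB_i^z$, then (A.1) and the Cauchy–Schwarz inequality give $v_i^2\le C\sum_{z_i<t<z_{i+m}}\phi(t)^2$. Summing over $i$ gives the lower bound. ∎

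#### A.1.2 The linearised regression

For $\theta\in\prod_k\mathcal I_k$, the regressors (2.2) span $\mathcal S_\theta$. Put

$$M^\theta=A^\theta\Gamma_\theta^{-1},\qquad g_j^\theta=\sum_iM_{ji}^\theta B_i^\theta.$$

The normal equations give

$$\langle g_j^\theta,Y\rangle=w_j\hat J_j(\theta),\qquad\|g_j^\theta\|=w_j\,\mathrm{se}_j(\theta),\qquad\langle g_j^\theta,\phi\rangle=w_jJ_j(\phi)\ \text{ for }\phi\in\mathcal S_\theta.\tag{A.3}$$

**Lemma 2.** *There is $\rho=\rho(p)\in(0,1)$ such that the following hold for all $\theta\in\prod_k\mathcal I_k$.*

*(a) $|M_{ji}^\theta|\le C\rho^{|i-2j|}$ and $|M^\theta_{ji}-M_{ji}^\tau|\le C\sqrt\eta\,\rho^{|i-2j|}$.*

*(b) $c\le\|g_j^\theta\|\le C$ and $\|g_j^\theta-g_j^\tau\|\le C\sqrt\eta$.*

*(c) The numbers $D_{jk}=w_k^{-1}\langle g_j^\theta,[\theta_k,\tau_k]\psi\rangle-\mathbb 1\{j=k\}$ satisfy $|D_{jk}|\le C\sqrt\eta\,\rho^{|j-k|}$.*

*Proof.* (a) By Lemma 1(c), the series $\Gamma_\theta^{-1}=C^{-1}\sum_{n\ge0}(\mathrm{Id}-\Gamma_\theta/C)^n$ converges geometrically. Its $n$th term has bandwidth at most $nm$. So the entries of $\Gamma_\theta^{-1}$ decay geometrically away from the diagonal. Next,

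$$\Gamma_\theta^{-1}-\Gamma_\tau^{-1}=\Gamma_\theta^{-1}(\Gamma_\tau-\Gamma_\theta)\Gamma_\tau^{-1}.$$

By Lemma 1(b), the middle factor is banded with entries $O(\sqrt\eta)$. Geometric decay is preserved under these products, with a larger ratio $\rho<1$. Lemma 1(a) now gives both bounds.

(b) We have $\|g_j^\theta\|^2=\{A^\theta\Gamma_\theta^{-1}(A^\theta)^\top\}_{jj}$, so the first claim follows from Lemma 1(a,c). The second follows from (a), Lemma 1(b) and the identity

$$g_j^\theta-g_j^\tau=\sum_i(M^\theta_{ji}-M_{ji}^\tau)B_i^\tau+\sum_iM_{ji}^\theta(B_i^\theta-B_i^\tau).\tag{A.4}$$

(c) Let $z$ have the pair $(a_k,b_k)=(\theta_k,\tau_k)$ at $k$, and the pairs $(\theta_l,\theta_l)$ for $l\ne k$. Choose $i$ with $|A_{ki}^z|\ge1/2$. Expanding $B_i^z$ as in (A.2) and applying (A.3), we obtain

$$\langle g_j^\theta,B_i^z\rangle=A_{ji}^z+A_{ki}^zD_{jk},\qquad\langle g_j^\theta,B_i^\theta\rangle=A_{ji}^\theta.$$

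Subtracting,

$$A_{ki}^zD_{jk}=\langle g_j^\theta,B_i^z-B_i^\theta\rangle-(A_{ji}^z-A_{ji}^\theta).$$

The function $B_i^z-B_i^\theta$ has norm $O(\sqrt\eta)$, and it is orthogonal to $B_l^\theta$ unless $|l-2k|\le C$. By (a), the first term on the right is therefore $O(\sqrt\eta\,\rho^{|j-k|})$. The second is $O(\eta)$, and it vanishes unless $|j-k|\le m$. ∎

Proposition 1 follows from (A.3) and Lemma 2(b), with $\eta=\eta_0$.

We write $\|X\|_*=\inf\{a>0:\mathbb E\exp(X^2/a^2)\le2\}$ for the sub-Gaussian norm.

**Lemma 3.** *There are random variables $\zeta_j$ with $\|\zeta_j\|_*\le C$ such that*

$$|\langle g_j^\tau,\varepsilon\rangle|\le\zeta_j,\qquad\sup_{\theta\in\prod_k\mathcal I_k}|\langle g_j^\theta-g_j^\tau,\varepsilon\rangle|\le\eta^{1/3}\zeta_j.$$

*Proof.* Fix $i$. The functions $B_i^\theta-B_i^\tau$ vanish outside a common set of at most $C\ell_i$ design points, are bounded by $C\ell_i^{-1/2}$, and have boundedly many polynomial pieces. They therefore form a VC-subgraph class of bounded index. Its Euclidean covering number at radius $u\le1$ is at most $(C/u)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

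The class contains zero and has diameter $O(\sqrt\eta)$. Dudley's entropy bound (ibid., Corollary 2.2.5) gives

$$\Big\|\sup_\theta|\langle B_i^\theta-B_i^\tau,\varepsilon\rangle|\Big\|_*\le C\int_0^{C\sqrt\eta}\sqrt{\log(C/u)}\,du\le C\eta^{1/3}.$$

So $\xi_i=|\langle B_i^\tau,\varepsilon\rangle|+\eta^{-1/3}\sup_\theta|\langle B_i^\theta-B_i^\tau,\varepsilon\rangle|$ satisfies $\|\xi_i\|_*\le C$. By (A.4) and Lemma 2(a), we may take $\zeta_j=C\sum_i\rho^{|i-2j|}\xi_i$. ∎

### A.2 Proof of Theorem 1

Call the output of an initialiser *accurate* if $\hat q=q$ and, for all $j$,

$$\tau_j\in\hat{\mathcal I}_j\subset\mathcal I_j,\qquad|\hat\Delta_j/\Delta_j-1|\le\eta,\qquad|\Delta_j|\,|\theta_j^0-\tau_j|\le T.\tag{A.5}$$

Step One defines an event on which the noise is controlled. Steps Two to Four show that both initialisers are accurate on that event, provided that $K$ is large in terms of $p$ and $\eta$. Step Five analyses the iteration and fixes $\eta$ in terms of $p$ and $\gamma$.

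#### Step One: the noise

Let $\Omega$ be the event that $|\sum_{t\in I}\varepsilon_t|\le\lambda(|I|)\sqrt{|I|}$ for all runs $I$. For dyadic $h\le T$, each run with $h\le|I|<2h$ lies in one of at most $T/h$ blocks $(ah,(a+3)h]$. By Doob's inequality, the largest absolute partial sum in such a block exceeds $x$ with probability at most $2e^{-x^2/(6h)}$.

Take $x^2=6h\log\{4T^2/(\alpha h^2)\}$. The total probability over all blocks and scales is then at most $\sum_h\alpha h/(2T)\le\alpha$. Since $4x^2\le48|I|\log\{4T/(\alpha|I|)\}$, we get $\mathbb P(\Omega)\ge1-\alpha$.

We work on $\Omega$ from now on. If $q=0$, both initialisers return $\hat q=0$, so let $q\ge1$. Note that $\lambda(h)$ decreases in $h$, that $\sqrt h\,\lambda(h)$ increases, and that $\lambda(uh)\le\lambda(h)\{1+\log(1/u)\}^{1/2}$ for $u\le1$. Also $C\lambda(\delta_j)\le T$ for large $K$, because $\alpha\ge1/T$ and $T\ge2K$.

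#### Step Two: Initialiser I

The contrast annihilates polynomials, and the contrast of the noise is at most $\lambda(h)$. Hence every kept window contains a knot.

Fix $j$, and choose a dyadic $h\ge1$ with $\eta\delta_j/8<(m+1)h\le\eta\delta_j/4$. Let $N$ be the B-spline with knots $0,\dots,m$. Then

$$\sum_{l=0}^m(-1)^{m-l}\binom ml\psi_{\tau_j}(t+lh)=h^pN\{m+(t-\tau_j)/h\}.$$

The integer translates of $N$ sum to one, so the right side sums to $h^{p+1}$ over integers $t$. It vanishes outside $(\tau_j-mh,\tau_j)$, which meets at most $m+1$ blocks $(ah,(a+1)h]$. Thus some window of scale $h$ containing $\tau_j$ has noiseless contrast at least

$$|\Delta_j|h^{p+1/2}/\{2^m(m+1)\}.$$

By (2.5), this exceeds $2\lambda(h)$ for large $K$. So either this window is kept, or it meets a kept window that is no longer than itself. In both cases some kept window lies in $\mathcal I_j$, and the knot it contains must be $\tau_j$. Kept windows are disjoint, so $\hat q=q$ and $\tau_j\in\hat{\mathcal I}_j\subset\mathcal I_j$.

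Now let $0\le j\le q$ and $h=\tau_{j+1}-\tau_j$, and let $P_j$ be the polynomial equal to $f$ on $[\tau_j,\tau_{j+1}]$. The run $I$ used for $\hat P_j$ lies in this interval and has at least $h/2$ points. Put $Q=\hat P_j-P_j$, and let $S$ be the maximum of $|Q|$ on the interval. The maximum of $|Q|$ on the convex hull of $I$ is at least $cS$. By (F3), the normal equations and summation by parts,

$$chS^2\le\sum_{t\in I}Q(t)^2=\sum_{t\in I}Q(t)\varepsilon_t\le CS\sqrt h\,\lambda(h).$$

Markov's inequality then gives $|Q^{(r)}|\le C\lambda(h)h^{-r-1/2}$ on the interval.

The $(p-1)$th derivative of $P_j-P_{j-1}$ is $\Delta_j(t-\tau_j)$. Therefore

$$|\hat\Delta_j-\Delta_j|\le C\lambda(\delta_j)\delta_j^{-p-1/2}\le C|\Delta_j|/K,\qquad|\hat\Delta_j|\,|\theta_j^0-\tau_j|\le C\lambda(\delta_j).$$

This proves (A.5).

#### Step Three: Initialiser II finds every knot

The sequence $(\lceil\tau_l\rceil)$ is feasible, with witnesses that agree with $f$ on the intervals in (2.3). So $\hat q\le q$. Take any feasible sequence of length $\hat q$, and put

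$$\mu_j(r)=\#\{l:|n_l-\tau_j|\le r\},\qquad\nu_j(r)=\#\{1\le k\le q:k\ne j,\ |\tau_k-\tau_j|\le r\}.$$

Call $j$ *missed* if $\mu_j(\eta\delta_j/2)=0$. Suppose, for a contradiction, that some index is missed. We first claim that some missed $j$ satisfies

$$\mu_j(r)\le1+\nu_j(2r)\qquad\text{for all }r>0.\tag{A.6}$$

If not, each missed $j$ has a radius $r_j$ with $\mu_j(r_j)>1+\nu_j(2r_j)$. For the other indices put $r_j=\eta\delta_j/2$, so that $\nu_j(2r_j)=0$ and $\mu_j(r_j)\ge1$. Visit the intervals $[\tau_j-r_j,\tau_j+r_j]$ in order of decreasing radius, and select each one that is disjoint from those already selected.

Every knot lies within $2r_j$ of some selected $\tau_j$. If $j$ is not missed, the only such knot is $\tau_j$ itself. So at least one missed index is selected, and

$$q\le\sum_{j\text{ selected}}\{1+\nu_j(2r_j)\}<\sum_{j\text{ selected}}\mu_j(r_j)\le\hat q.$$

This is impossible, which proves the claim.

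Fix a missed $j$ that satisfies (A.6). Let $k$ be the number of $n_l$ below $\tau_j$, and let $\tilde f$ be a $k$th witness. We have $|n_l-\tau_j|>\eta\delta_j/2\ge2$ for all $l$. Hence each knot $\theta_l$ of $\tilde f$ lies on the same side of $\tau_j$ as $n_l$, and $|\theta_l-\tau_j|\ge|n_l-\tau_j|/2$.

Let $z$ list the knots of $f$ and $\tilde f$, each point once, together with the endpoints, each $m$ times. Let $e_1\le e_2\le\cdots$ be the distances from $\tau_j$ to the other entries of $z$. By (A.6), at most $\nu_j(r)+1+\nu_j(4r)$ of the other interior entries lie within distance $r$. So the number of $e_l\le r$ is at most $1+\#\{l:d_{j,l}\le4r\}$. We conclude that

$$e_1\ge\eta\delta_j/4,\qquad e_{l+1}\ge d_{j,l}/4\quad(l=1,\dots,p).\tag{A.7}$$

Expand $\phi=f-\tilde f$ in the basis $\ell^{1/2}[z_i,\dots,z_{i+m}]\psi$, where $\ell=z_{i+m}-z_i$. At most $m+1$ of these functions have $\tau_j$ as a knot. Each of them is supported in $[\theta_{k-m},\theta_{k+m}]$ and has $\ell\ge e_2\ge\delta_j/4$. On runs in that interval, $\Omega$ and (2.3) give

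$$\Big|\sum_{t\in I}\phi(t)\Big|\le2\lambda(|I|)\sqrt{|I|}.\tag{A.8}$$

By (A.1), the coefficients of these basis functions are at most $C\lambda(\delta_j)$ in modulus.

Suppose that such a basis function has its other knots at distances $r_1\le\dots\le r_m$ from $\tau_j$. Then $r_l\ge e_l$ and $\ell\le2r_m$. By (A.7), the coefficient of $\psi_{\tau_j}$ in it has modulus

$$\ell^{1/2}/(r_1\cdots r_m)\le C/(\eta\delta_jw_j).$$

The coefficient of $\psi_{\tau_j}$ in $\phi$ is $\Delta_j$. Hence $E_j\le C\lambda(\delta_j)/\eta$, which contradicts (2.4) when $K>C/\eta$.

Thus no index is missed. It follows that $\hat q=q$, and that $[n_j-1,n_j]\subset\mathcal I_j$ for every shortest feasible sequence. Since $(\lceil\tau_l\rceil)$ is one of these sequences, $\tau_j\in\hat{\mathcal I}_j\subset\mathcal I_j$.

#### Step Four: Initialiser II is accurate

Let $\tilde f$ be the $j$th witness used by the initialiser. Let $z$ be the admissible sequence with $(a_l,b_l)=(\theta_l,\tau_l)$ for $|l-j|\le m$, and $a_l=b_l=\tau_l$ otherwise. Then $\phi=f-\tilde f$ belongs to $\mathcal S_z$, and

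$$H_j(\phi)=\Delta_j-\hat\Delta_j,\qquad J_j(\phi)=\Delta_j(\tau_j-\theta_j^0).$$

The $B_i^z$ that involve $j$ are supported in $[\theta_{j-m},\theta_{j+m}]$, where (A.8) holds. By (A.1), their coefficients in $\phi$ are $O\{\lambda(\delta_j)\}$. Lemma 1(a) now gives

$$|\hat\Delta_j-\Delta_j|\le\frac{C\lambda(\delta_j)}{\delta_jw_j}\le\frac{C|\Delta_j|}K,\qquad|\Delta_j|\,|\theta_j^0-\tau_j|\le\frac{C\lambda(\delta_j)}{w_j}\le T.$$

This proves (A.5).

#### Step Five: the iteration

By (A.5), all iterates lie in $\prod_k\mathcal I_k$. For such a $\theta$, put

$$u_k=\Delta_kw_k(\theta_k-\tau_k),\qquad u_k^+=\Delta_kw_k\{F_k(\theta)-\tau_k\}.$$

The vector $g_j^\theta$ is orthogonal to the polynomials and to every $\psi_{\theta_k}$. Also $\psi_{\tau_k}-\psi_{\theta_k}=(\tau_k-\theta_k)[\theta_k,\tau_k]\psi$. Hence

$$\langle g_j^\theta,f\rangle=-u_j-\sum_kD_{jk}u_k.$$

Put $\chi_j=\Delta_j/\hat\Delta_j$, so that $|\chi_j-1|\le2\eta$. By (A.3),

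$$u_j^+=(1-\chi_j)u_j-\chi_j\sum_kD_{jk}u_k+\chi_j\langle g_j^\theta,\varepsilon\rangle.$$

Lemmas 2(c) and 3 hold uniformly in $\theta$, so they apply to the data-dependent iterates. They give

$$\big|u_j^+-\langle g_j^\tau,\varepsilon\rangle\big|\le(W|u|)_j+4\eta^{1/3}\zeta_j,\qquad W_{jk}=C\sqrt\eta\,\rho^{|j-k|}.\tag{A.9}$$

Here $|u|$ is the vector of absolute values. The matrix $W$ is deterministic, and its row sums are at most $C\sqrt\eta\le1/2$.

Since $\tau_j\in\hat{\mathcal I}_j$, projection onto $\hat{\mathcal I}_j$ cannot increase the error. So one iteration replaces $|u|$ by a vector that is at most $W|u|+2\zeta$ in each coordinate. Initially $|u_j|\le Tw_j\le T^m$. After $\lceil m\log_2T\rceil$ iterations, therefore,

$$|u_j|\le\bar u_j:=1+2\sum_{n\ge0}(W^n\zeta)_j.$$

The variables $\bar u_j$ are defined on the whole probability space, and $\|\bar u_j\|_*\le C$ by the triangle inequality. Set

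$$Z_j=\operatorname{sign}(\Delta_j)\frac{\langle g_j^\tau,\varepsilon\rangle}{\|g_j^\tau\|},\qquad R_j=\frac{(W\bar u)_j+4\eta^{1/3}\zeta_j}{\gamma\|g_j^\tau\|}.$$

Then $Z_j$ is standard normal, and $\|R_j\|_*\le C\eta^{1/3}/\gamma\le1$ for small $\eta$. This gives the stated tail bound for $R_j$.

Since $s_j=\|g_j^\tau\|/(|\Delta_j|w_j)$, applying (A.9) to the final update proves the first inequality in (2.6). By Lemma 2(b),

$$\hat s_j/s_j=\chi_j\|g_j^\theta\|/\|g_j^\tau\|=1+O(\sqrt\eta),$$

which proves the second. Finally, $\mathbb P(|Z_j|>x)+\mathbb P(R_j>x)\le3e^{-x^2/2}$. A union bound with $x^2=2\log(3q/\beta)$ gives (2.7). ∎

### A.3 Proof of Theorem 2

The least favourable direction for $\tau_j$ is $g_j^\tau$, but adding a multiple of it to $f$ leaves the model. The next lemma replaces it by a local perturbation that stays in the model. We set $\tau_k=0$ for $k\le0$ and $\tau_k=T$ for $k>q$.

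**Lemma 4.** *For every $\gamma\in(0,1/2)$ there are $L$ and $K_1$, depending only on $p$ and $\gamma$, with the following property. Suppose that $\min_k\delta_k\ge K_1$ and $0<x\le\min_{|k-j|\le L}E_k/K_1$. Then there is a function $\phi_j$ such that:*

1. *$\|\phi_j\|\le2x$, and $\phi_j$ vanishes outside $(\tau_{j-L-1},\tau_{j+L+1}]$;*
2. *$f+\phi_j\in\mathcal U_\gamma(f)$, with $\tau_k$ and $\Delta_k$ unchanged for $|k-j|>L$;*
3. *the $j$th knot of $f+\phi_j$ is at distance at least $2(1-\gamma)xs_j$ from $\tau_j$.*

*Proof.* Put $v_i=(2-\gamma)xM_{ji}^\tau/\|g_j^\tau\|$ for $|i-2j|\le L$, and $v_i=0$ otherwise. Then $\sum_i|v_i|\le Cx$. For admissible $z$, let $\phi^z=\sum_iv_iB_i^z$. We have $\sum_iA^\tau_{ji}M_{ji}^\tau=\|g_j^\tau\|^2$, so Lemmas 1 and 2 give

$$\|\phi^z\|\le(2-\gamma)x+Cx(\rho^L+\sqrt\eta),\qquad(A^zv)_j\ge(2-\gamma)x\|g_j^\tau\|-Cx(\rho^L+\eta).$$

Choose $L\ge m$ large and $\eta\le\gamma$ small, so that for every admissible $z$,

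$$\|\phi^z\|\le2x,\qquad(A^zv)_j\ge2(1-\gamma)x\|g_j^\tau\|.\tag{A.10}$$

The B-splines in $\phi^z$ involve only indices $k$ with $|k-j|\le L$. This gives the stated support.

For $e\in\prod_k[-\eta\delta_k,\eta\delta_k]$, let $z(e)$ have the pairs $(a_k,b_k)=(\tau_k+e_k,\tau_k)$. Consider the map

$$e\mapsto\big((A^{z(e)}v)_k/(\Delta_kw_k)\big)_{k=1}^q.$$

It is continuous by Lemma 1(a). Its $k$th coordinate vanishes for $|k-j|>L$. Otherwise that coordinate is at most $Cx\delta_k/E_k\le\eta\delta_k$ in modulus, for large $K_1$. By Brouwer's theorem, the map has a fixed point $e$.

Put $\phi_j=\phi^{z(e)}$, so that $J_k(\phi_j)=\Delta_ke_k$ for all $k$. The terms of $f+\phi_j$ that belong to the $k$th pair are

$$\Delta_k\psi_{\tau_k}+H_k(\phi_j)\psi_{\tau_k+e_k}+\Delta_ke_k[\tau_k+e_k,\tau_k]\psi=\{\Delta_k+H_k(\phi_j)\}\psi_{\tau_k+e_k}.$$

So each pair collapses to a single knot. Moreover, $H_k(\phi_j)=0$ for $|k-j|>L$, and otherwise $|H_k(\phi_j)|\le Cx|\Delta_k|/E_k\le\eta|\Delta_k|$. Finally, (A.10) gives $|e_j|\ge2(1-\gamma)xs_j$. ∎

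*Proof of Theorem 2(a).* For any test between $f$ and $f+\phi_j$, the two error probabilities sum to at least $2\bar\Phi(\|\phi_j\|/2)\ge2\bar\Phi(x)$. An estimate with error below $(1-\gamma)xs_j$ identifies the correct hypothesis. The claim follows. ∎

*Proof of Theorem 2(b).* We use Lemma 4 with $\gamma/2$ in place of $\gamma$, and with $x=(1-\gamma/2)\sqrt{2\log q}$. Since $\sum_k\delta_k\le T$, at most $\sqrt q$ indices have $\delta_k>T/\sqrt q$. Call these exceptional. By (2.4), all other indices satisfy $E_k\ge K\sqrt{2\log q}\ge Kx$.

Split the indices into consecutive blocks of length $2L+3$. The number $n$ of complete blocks with no exceptional index is at least $q/(2L+3)-1-\sqrt q$. If $K\ge K_1$, the lemma applies at the centre $j$ of each of them. The resulting $\phi_j$ have disjoint supports and alter disjoint sets of knots. Hence

$$f_\omega=f+\sum_j\omega_j\phi_j\in\mathcal U_\gamma(f)\qquad\text{for all }\omega\in\{0,1\}^n.$$

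Under the uniform prior on $\omega$, recovering $\omega$ consists of $n$ independent testing problems, each with Bayes error at least $\bar\Phi(x)$. The probability of recovering all of $\omega$ is thus at most $\exp\{-n\bar\Phi(x)\}$. Since $\bar\Phi(x)=q^{-(1-\gamma/2)^2+o(1)}$, this is at most $\gamma$ for large $q$.

On the other hand, $(1-\gamma)\sqrt{2\log q}\le(1-\gamma/2)x$. So an estimator recovers $\omega$ whenever its errors at the block centres are below $(1-\gamma)s_j\sqrt{2\log q}$. The centres satisfy $1<j<q$, and the claim follows. ∎

### A.4 Proof of Corollary 1

For $p=1$, the regression (2.2) fits a separate line on each segment, and $-\hat J_j(\tau)$ is the fitted jump at $\tau_j$. A line fitted to $n$ consecutive points with mean $\bar t$ has variance

$$\frac1n+\frac{12(x-\bar t)^2}{n(n^2-1)}$$

at the point $x$. At either end of a segment of length $h$, this equals $4/h+O(h^{-2})$. Hence

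$$\Delta_j^2s_j^2=\Big(\frac4{\tau_j-\tau_{j-1}}+\frac4{\tau_{j+1}-\tau_j}\Big)\{1+O(1/\delta_j)\}\le\frac8\delta\{1+O(1/\delta)\}.\tag{A.11}$$

Part (a) follows from (2.7), applied with a smaller $\gamma$. The first limit in (b) follows from (a) with $\alpha=\delta/T$ and $\beta=1/\log q$.

For the second limit, fix a small $\gamma\in(0,1/6)$. Let $f$ have kinks at $\tau_j=j\lceil(1+3\gamma)\delta\rceil$, with $\Delta_j=(-1)^j(1+3\gamma)\Delta$. Because $\limsup q\delta/T<1$, the last segment is eventually at least as long as the others. Then $\mathcal U_\gamma(f)\subset\mathcal F(q,\delta,\Delta)$, and $f$ eventually satisfies (2.4) with $\alpha=\delta/T$. By (A.11), uniformly in $j<q$,

$$s_j\sqrt{2\log q}=\{4+o(1)\}(1+3\gamma)^{-3/2}r_T.$$

Theorem 2(b) now gives the limit, on letting $\gamma\downarrow0$.

Finally, suppose that $r_T\to\infty$. The signal $f$ already has integer kinks. In the proof of Theorem 2(b), round the kinks of $f+\phi_j$ to the nearest integers, and replace $f+\phi_j$ by its linear interpolant at the rounded kinks and the endpoints.

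This moves each kink by at most $1/2=o(r_T)$ and changes the slopes by $O(\Delta/\delta)$. The alternatives therefore remain in the class, and the perturbations still have disjoint supports. The function changes by $O(\Delta)$ at $O(L\delta)$ points, so $\|\phi_j\|$ changes by $O(\Delta\sqrt{L\delta})=o(\sqrt{\log q})$. The same testing bound applies. ∎

## References

Anastasiou, A. and Fryzlewicz, P. (2022). Detecting multiple generalized change-points by isolating single ones. *Metrika* 85.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Statist. Soc. B* 81. arXiv:1609.00293.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer.

Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* 10.

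Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. *Biometrika* 108.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* 74.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edn. Springer.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Ann. Statist.* 3.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Statist. Soc. B* 76.

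Fryzlewicz, P. (2026). LABS: extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122.

Gavioli-Akilagun, S. and Fryzlewicz, P. (2023). Fast and optimal inference for change points in piecewise polynomials via differencing. arXiv:2307.03639.

Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. *Biometrika* 56.

Jupp, D. L. B. (1978). Approximation to data by splines with free knots. *SIAM J. Numer. Anal.* 15.

Kim, J., Oh, H.-S. and Cho, H. (2024). Moving sum procedure for change point detection under piecewise linearity. *Technometrics* 66.

Muggeo, V. M. R. (2003). Estimating regression models with unknown break-points. *Statist. Med.* 22.

Raimondo, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* 26.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

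Yang, G., Zhang, B. and Zhang, M. (2023). Estimation of knots in linear spline models. *J. Amer. Statist. Assoc.* 118.

Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. *Electron. J. Statist.* 16.
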